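# The Limits of Uplink–Downlink Duality Under Uncertain Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—The sum capacity of a Gaussian vector broadcast channel with several linear input constraints, such as per-antenna power constraints, equals a minimax expression. That expression is commonly described as the capacity of a dual multiple-access channel with uncertain noise. This paper compares it with the capacity of that channel when codes and rates are fixed before the noise covariance is known. With $K$ users, $n$ base-station antennas and $L$ constraints, the uplink may need $\min\{K,n,L\}$ times the downlink power, and this factor always suffices. No other set of noises gives an exact duality for all channels, unless one constraint implies the rest. For single-antenna users with i.i.d. real Gaussian gains and equal per-antenna powers, there is a sharp threshold as $K$ and $n$ grow in proportion. On one side the two sum capacities are equal with high probability, and on the other they differ by a constant per user. Finally, the uplink sum capacity is NP-hard to approximate within $n^{1-\epsilon}$ nats under per-antenna constraints with multiple-antenna users, and within any constant factor under general linear constraints.**

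**Index Terms—Broadcast channel, compound channel, computational complexity, minimax duality, multiple-access channel, per-antenna power constraint.**

## I. INTRODUCTION

A Gaussian downlink can often be solved by reversing its direction. Consider the real broadcast channel

$$Y_i=H_iX+Z_i,\qquad i=1,\dots,K,$$

with $n$ transmit antennas and identity noise covariances. The input covariance must satisfy

$$\operatorname{tr}(S_{xx}Q_l)\le P,\qquad l=1,\dots,L,\tag{1}$$

where $Q_l\succeq0$ and $\sum_lQ_l\succ0$. Per-antenna constraints are the case $Q_l=e_le_l^T$. Let $\mathcal Q$ be the set of positive definite matrices in the convex hull of the $Q_l$. The reversed channel is the uplink

$$\hat Y=\sum_iH_i^T\hat X_i+\hat Z,\qquad \hat Z\sim\mathcal N(0,Q),\quad Q\in\mathcal Q.\tag{2}$$

Its input covariance $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_K)$ obeys $\operatorname{tr}\Sigma\le P$. Yu [1] showed that the downlink sum capacity is

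$$C_D(P)=\max_{\Sigma}\inf_{Q\in\mathcal Q}\frac12\ln\frac{|Q+\sum_iH_i^T\Sigma_iH_i|}{|Q|}.\tag{3}$$

For per-antenna constraints, [1, Theorem 4] expresses this as an equality between the sum capacities of the downlink and of an uplink with uncertain noise.

For one user, (3) is the capacity of the compound channel (2). For several users, it is the sum rate available when the individual rates can be assigned after $Q$ is revealed. If the transmitters do not know $Q$, one rate vector must work for every $Q$. Denote the resulting sum capacity by $C_U(P)$.

The two quantities differ even when there is no interference. Take $K=n$, $H_i=e_i^T$, and per-antenna constraints. The downlink consists of $K$ separate links of power $P$. In the uplink the noise variances sum to one, and nearly all of the noise may fall on any one antenna. User $i$, with power $p_i$, can therefore be guaranteed exactly $\frac12\ln(1+p_i)$. Hence

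$$C_D(P)=\frac K2\ln(1+P),\qquad C_U(P)=\frac K2\ln\Big(1+\frac PK\Big).\tag{4}$$

The identity (3) is correct and is used throughout this paper. The question is how far it can be strengthened to a duality between channel capacities.

### A. Literature Review

Duality under a sum power constraint is due to [2], [3], and the downlink capacity region to [4]. Yu [1] treated general linear constraints and introduced the uncertain noise. Yu and Lan [5] extended the minimax description to the whole region under per-antenna constraints, and Zhang et al. [6] to multiple covariance constraints. Recent work [7], [8] revisits the Lagrangian derivation. These results optimize a sum rate or weighted sum rate for each noise, so the rate vector may vary with the noise.

The coding theorem for compound multiple-access channels is classical [9], [10]. It is also known that an intersection of multiple-access regions need not meet any of their sum-rate constraints; see, for example, [11]. This is the mechanism behind (4). I am not aware of earlier work that bounds its effect on duality, determines when it vanishes, or addresses the complexity of $C_U$. The NP-hardness result of [12] concerns a different problem, namely nonconvex power control with interference treated as noise.

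### B. Overview of Main Results

Section II shows that the worst-case power gap between the two capacity regions is exactly $\min\{K,n,L\}$. It also shows that changing the noise set cannot remove the gap. This gives a precise form to the assertion in [1] that duality depends on a linear constraint.

Section III treats large i.i.d. Gaussian channels with per-antenna constraints. Duality fails at every signal-to-noise ratio (SNR) when there are fewer than about $0.668$ users per antenna. At higher loads it holds exactly, with high probability, above a critical SNR.

Section IV shows that no efficiently computable formula for $C_U$ can replace (3), unless P = NP. Section V concludes the paper.

## II. THE DUALITY GAP

### A. The Two Capacity Regions

For a set of users $A\subseteq[K]$, define

$$f_A(\Sigma,Q)=\frac12\ln\frac{|Q+\sum_{i\in A}H_i^T\Sigma_iH_i|}{|Q|},\qquad g_A(\Sigma)=\inf_{Q\in\mathcal Q}f_A(\Sigma,Q).$$

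The function $f_A$ is concave in $\Sigma$, convex and nonincreasing in $Q$, and unchanged when both are scaled equally. It is nondecreasing and submodular in $A$. Write $R(A)=\sum_{i\in A}R_i$ and

$$\mathcal M(\Sigma,Q)=\{R\ge0:\ R(A)\le f_A(\Sigma,Q)\text{ for all }A\}.$$

The known duality results [4]–[6] give the downlink capacity region as

$$\mathcal C_D(P)=\bigcap_{Q\in\mathcal Q}\ \bigcup_{\operatorname{tr}\Sigma\le P}\mathcal M(\Sigma,Q).\tag{5}$$

In the uplink, $Q$ is constant over the block and known only to the receiver. There is no feedback. A rate vector is achievable if one sequence of codes has vanishing average error probability for every $Q\in\mathcal Q$. The standard compound-channel argument reverses the order of the operations in (5).

*Lemma 1:* The uplink capacity region is the compact convex set

$$\mathcal C_U(P)=\bigcup_{\operatorname{tr}\Sigma\le P}\ \bigcap_{Q\in\mathcal Q}\mathcal M(\Sigma,Q).\tag{6}$$

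*Proof:* The time-averaged input second moments of a code do not depend on $Q$. Pass to a subsequence along which they converge to $\Sigma$. The usual multiple-access converse gives $R\in\mathcal M(\Sigma,Q)$ for every $Q$.

For achievability, fix $\epsilon>0$. Rounding the convex weights upward gives a finite subset of $\mathcal Q$ such that every $Q$ satisfies $Q\preceq(1+\epsilon)Q'$ for some $Q'$ in the subset. The receiver adds noise to bring the covariance to $(1+\epsilon)Q'$. Independent Gaussian codebooks and a union bound over the subset then achieve $(1+\epsilon)^{-1}\bigcap_Q\mathcal M(\Sigma,Q)$.

Compactness and convexity follow because each $f_A$ is continuous and concave in $\Sigma$. $\square$

A *fractional partition* is a family of weights $y_A\ge0$ on nonempty sets with $\sum_{A\ni i}y_A=1$ for every $i$. Linear programming duality, applied to (6), gives

$$C_U(P)=\max_{\operatorname{tr}\Sigma\le P}\ \min_y\ \sum_Ay_A\,g_A(\Sigma),\tag{7}$$

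where $y$ ranges over fractional partitions. The dual constraints may be taken as equalities because $g_A$ is nondecreasing in $A$. Formula (3) is what remains of (7) if only the one-block partition is allowed.

### B. The Exact Worst-Case Gap

There are $2^K-1$ rate constraints, and each has its own least favorable noise. Helly's theorem shows that only $K$ of these noises matter at a time.

*Theorem 1:* Let $\gamma=\min\{K,n,L\}$. For every channel, with any number of antennas per user,

$$\mathcal C_U(P)\subseteq\mathcal C_D(P)\subseteq\mathcal C_U(\gamma P).$$

For every $K,n,L$, the factor $\gamma$ cannot be reduced, even for the sum capacity alone.

*Proof:* The first inclusion follows from (5) and (6). For the second, note that

$$Q\preceq c\bar Q\quad\Longrightarrow\quad\mathcal M(\Sigma,\bar Q)\subseteq\mathcal M(c\Sigma,Q).\tag{8}$$

The matrix $\bar Q=L^{-1}\sum_lQ_l$ satisfies $Q\preceq L\bar Q$ on $\mathcal Q$. If instead $\bar Q$ maximizes the determinant on $\mathcal Q$, its optimality condition is $\operatorname{tr}(\bar Q^{-1}Q)\le n$, so $Q\preceq n\bar Q$. Applying (5) at $\bar Q$, and then (8), gives the factors $L$ and $n$.

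For the factor $K$, fix $R\in\mathcal C_D(P)$ and a nonzero weight vector $w\ge0$. Let $F(\Sigma,Q)$ be the maximum of $w^Tr$ over $r\in\mathcal M(\Sigma,Q)$. By the greedy formula for polymatroids, $F$ is a nonnegative combination of the $f_A$, with coefficients depending only on $w$. It is therefore concave in $\Sigma$ and convex in $Q$. By (5) and the minimax theorem, a single $\Sigma$ with $\operatorname{tr}\Sigma\le P$ satisfies $F(\Sigma,Q)\ge w^TR$ for all $Q$.

Consider the compact convex sets

$$\mathcal M(K\Sigma,Q)\cap\{r:w^Tr=w^TR\},\qquad Q\in\mathcal Q.$$

They lie in a hyperplane of dimension $K-1$. Given any $K$ of them, let $\bar Q$ be the average of their noises. The region $\mathcal M(\Sigma,\bar Q)$ meets the hyperplane, and by (8) any point where it does so belongs to all $K$ sets. By Helly's theorem, the whole family has a common point.

Thus, for every $w\ge0$, some $r\in\mathcal C_U(KP)$ has $w^Tr\ge w^TR$. Since $\mathcal C_U(KP)$ is compact, convex and closed under lowering rates, it contains $R$.

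Example (4) with $\gamma$ users proves sharpness. Other values of $K,n,L$ are reached by adding users with zero gain, repeated constraints, and unused antennas included in one of the constraints. $\square$

Since $C_U(P)\ge C_D(P/\gamma)$, formula (3) overestimates $C_U$ by at most a factor $\gamma$ and by at most $\frac n2\ln\gamma$ nats.

### C. Necessity of a Single Linear Constraint

One might try to restore equality by replacing $\mathcal Q$ with another set, possibly nonconvex. This succeeds only when no uncertainty is needed.

*Theorem 2:* Fix $Q_1,\dots,Q_L$. The following are equivalent.

1. There is a nonempty set $\mathcal N$ of positive definite matrices such that the uplink with noise covariance uncertain in $\mathcal N$ has sum capacity $C_D(P)$, for every $P$ and every finite collection of single-antenna users.
2. For some $l^*$, one has $Q_l\preceq Q_{l^*}$ for all $l$.

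*Proof:* If the second statement holds, take $\mathcal N=\{Q_{l^*}\}$ and use (3).

Assume the first. Comparing single-user capacities shows that, for every channel vector $h$,

$$\inf_{N\in\mathcal N}h^TN^{-1}h=\inf_{Q\in\mathcal Q}h^TQ^{-1}h=:\phi(h).$$

Take finitely many users with $\phi(h_i)\le1$. The uplink single-user constraints give $R_i\le p_i/2$, so the uplink sum capacity is at most $P/2$. On the other hand, (5) and the minimax theorem give

$$C_D(P)\ge\frac12\ln\Big(1+P\inf_{Q\in\mathcal Q}\max_ih_i^TQ^{-1}h_i\Big).$$

Letting $P\to0$ shows that this infimum is at most one. Hence some $Q$ in the convex hull of the $Q_l$ satisfies $h_ih_i^T\preceq Q$ for all $i$. By compactness, a single $Q^*$ in the hull satisfies $hh^T\preceq Q^*$ whenever $\phi(h)\le1$.

For $Q\in\mathcal Q$ and $v\ne0$, apply this to $h=Qv/\sqrt{v^TQv}$. The result is $v^TQv\le v^TQ^*v$. By continuity, $Q_l\preceq Q^*$ for every $l$. Since $Q^*$ is a convex combination of the $Q_l$, it equals each $Q_l$ that has positive weight. $\square$

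## III. RANDOM CHANNELS WITH PER-ANTENNA POWER CONSTRAINTS

Let the users have one antenna each. Let the $K\times n$ matrix $H$, with rows $h_i^T$, have i.i.d. $\mathcal N(0,1/n)$ entries. It is drawn once and known to all terminals. Give each downlink antenna power $sK/n$, so that $s$ is the SNR per user. In (1), this means $Q_l=ne_le_l^T$ and $P=sK$. The uplink noise is then $Q=\operatorname{diag}(q)$ with $q>0$ and $\sum_jq_j=n$.

Two losses compete as $K/n\to\alpha$. The first is interference. Let $\lambda$ have the limiting (Marchenko–Pastur) eigenvalue distribution of $HH^T$, and define $\kappa=\kappa(\alpha,s)$ by

$$\ln(1+\kappa s)=\mathbb E\ln(1+s\lambda).$$

The second loss arises when the noise is aimed at one user. By the Cauchy–Schwarz inequality,

$$\inf_Q h_i^TQ^{-1}h_i=\frac{\|h_i\|_1^2}{n}\longrightarrow\frac2\pi.\tag{9}$$

This is the familiar equal-gain expression for one user under per-antenna constraints [13]. The downlink suffers only the first loss. The uplink suffers the larger of the two.

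*Theorem 3:* Fix $\alpha,s>0$, and let $n\to\infty$ with $K/n\to\alpha$. Then, in probability,

$$\frac{C_D}K\to\frac12\ln(1+\kappa s),\qquad \frac{C_U}K\to\frac12\ln\Big(1+\min\Big\{\kappa,\frac2\pi\Big\}s\Big).$$

If $\kappa<2/\pi$, then moreover $\Pr\{C_U=C_D\}\to1$.

The proof is in Appendix A. The last assertion is an exact equality at finite size. It requires one rate vector, summing to $C_D$, that meets all $2^K-1$ constraints for every noise.

The threshold is explicit. With $z=1/s$, one has $\kappa=\exp\mathbb E\ln(z+\lambda)-z$. The derivative in $z$ is positive, because the geometric mean exceeds the harmonic mean. Thus $\kappa$ decreases strictly in $s$, starting from one. By the standard log-moment of the Marchenko–Pastur law [14], its limit as $s\to\infty$ is $e^{-1}(1-\alpha)^{1-1/\alpha}$ for $\alpha<1$, and at most $1/e$ for $\alpha\ge1$. Let $\alpha_c\approx0.668$ solve

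$$(1-\alpha_c)^{1-1/\alpha_c}=2e/\pi.$$

- If $\alpha\le\alpha_c$, duality fails at every SNR by a positive constant per user.
- If $\alpha>\alpha_c$, there is one critical SNR. Duality fails below it and holds exactly, with high probability, above it. For $\alpha=1$ it is about $6.2$ dB.

## IV. HARDNESS OF THE UPLINK CAPACITY

Duality is useful largely because (3) is a concave–convex problem of polynomial size. This section shows that the exponentially many sets in (7) cannot be avoided. In each statement, the input consists of the $H_i$, the $Q_l$ and $P$, with rational entries written in binary.

### A. Per-Antenna Power Constraints

The noise does more harm to a group of users when the group occupies fewer antennas, which favors small blocks in (7). An antenna shared between blocks is counted in each of them, which favors blocks that share few antennas. Together these effects encode graph partitioning.

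Let $V$ have $N\ge2$ elements, and let $\mu$ be a probability vector on $V$. Give each pair $e\subseteq V$ a weight $\omega_e\ge0$. Let $\operatorname{cut}(A)$ be the total weight of pairs with exactly one element in $A$. For $0<\delta\le1$, put $\psi(x)=\ln x+1/x-1\ge0$ and

$$J=\min_y\sum_Ay_A\Big[\mu(A)\,\psi\big(\mu(A)/\delta\big)+\operatorname{cut}(A)\Big],\tag{10}$$

where $y$ ranges over fractional partitions. When $\mu(A)=0$, the first term is read as $\delta$.

*Lemma 2:* For every integer $M\ge N^3$, there is a channel with $N$ users, $n\le M+N^2$ antennas and per-antenna constraints such that, for $M^2\le P\le M^4$,

$$\frac2MC_U(P)=\ln P+1+\ln\delta+2\sum_e\omega_e+J+O\Big(\frac{N^3\ln M}{M}\Big).$$

For bounded weights $\omega_e$, the channel can be constructed in time polynomial in $M$ and the input length.

The proof is in Appendix B. Every row of every $H_i$ in the construction is a multiple of a coordinate vector. The downlink is therefore a set of parallel scalar broadcast channels, whose sum capacity has a closed form.

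Two published hardness results are used.

- Finding the minimum number of edges crossing a bisection of a graph is NP-hard [15].
- Under the Small-Set Expansion Hypothesis [16], the main theorem of [17] gives the following. For every integer $m\ge2$ and every $r>1$, there is $\epsilon>0$ for which it is NP-hard to distinguish two kinds of weighted graph. Here $\mu$ is the weighted degree, normalized to total one. In the first kind, $V$ splits into $m$ sets, each with $\mu(A)=1/m$ and $\operatorname{cut}(A)\le\epsilon\mu(A)$. In the second, $\operatorname{cut}(A)\ge r\epsilon\mu(A)$ whenever $m^{-2}\le\mu(A)\le1/2$.

*Theorem 4:* Consider per-antenna constraints and multiple-antenna users.

1. For every fixed $0<\epsilon<1$, it is NP-hard to approximate $C_U(P)$ within $n^{1-\epsilon}$ nats.
2. Under the Small-Set Expansion Hypothesis, for every fixed $c>1$, it is NP-hard to output a number between $C_U(P/c)$ and $C_U(cP)$.

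*Proof:* For the first part, take a graph with $N$ even and minimum bisection size $\beta$. Let $\mu$ be uniform and $\delta=1/2$. Give edges weight $N^{-4}$ and other pairs weight zero.

The function $x\psi(2x)$ vanishes with its derivative at $x=1/2$, and its second derivative is $1/x\ge1$ on $(0,1]$. So if $|A|\ne N/2$, the bracket in (10) is at least $1/(2N^2)\ge2\beta N^{-4}$. If $|A|=N/2$, it is at least $\beta N^{-4}$. In both cases it is at least $2\beta N^{-4}\mu(A)$. Since $\sum_Ay_A\mu(A)=1$, and an optimal bisection attains this bound,

$$J=2\beta N^{-4}.$$

Apply Lemma 2 with $M=N^{\lceil8/\epsilon\rceil}$ and $P=M^3$. An estimate of $C_U$ within $n^{1-\epsilon}$ determines $J$ within $o(N^{-4})$, and hence determines $\beta$.

For the second part, take a graph from [17], set $\delta=1/m$, and let $\omega_e$ be the edge weight divided by $\epsilon$. Graphs of the first kind have $J\le1$. Graphs of the second kind have

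$$J\ge\min\{r,\ \psi(1/m),\ \psi(m/2)\},$$

by considering separately the three ranges of $\mu(A)$. Choose $m$ and $r$ so that this exceeds $2+2\ln c$. With $M=N^4$ and $P=M^3$, the required output determines $J$ within $\ln c+o(1)$, which distinguishes the two kinds. $\square$

By Theorem 1, formula (3) is within $\frac n2\ln n$ nats of $C_U$. The first part shows that no polynomial-time method improves the exponent of $n$ in this guarantee, unless P = NP.

### B. General Linear Constraints

When the constraints involve overlapping groups of antennas, a stronger conclusion holds without the expansion hypothesis.

*Theorem 5:* For every fixed $c>1$, it is NP-hard to approximate $C_U(P)$ within a factor $c$. This holds even with single-antenna users and diagonal matrices $Q_l$.

The proof is in Appendix C. Since $C_U(cP)\le c\,C_U(P)$, approximation within any fixed number of decibels is also NP-hard.

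## V. CONCLUSION

The minimax expression for the downlink is the capacity of an uplink whose rates adapt to the noise. If the rates cannot adapt, the worst-case cost is a power factor of exactly $\min\{K,n,L\}$. An exact duality for all channels survives only under a single linear constraint, and the uplink capacity is in general NP-hard to approximate. For large i.i.d. Gaussian channels with equal per-antenna powers, the two sum capacities nevertheless agree exactly, with high probability, when $\kappa<2/\pi$.

This paper does not settle exact equality on the boundary $\kappa=2/\pi$. It also leaves open whether the second part of Theorem 4 holds without the expansion hypothesis.

## APPENDIX A
## PROOF OF THEOREM 3

Write $p$ for the vector of user powers and $\mathbf s=s\mathbf1$. Put

$$W_A(p,q)=\Big(\operatorname{diag}(q)+\sum_{i\in A}p_ih_ih_i^T\Big)^{-1},\qquad d_A(p)=\operatorname{diag}\big(I-W_A(p,\mathbf1)\big).$$

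The subscript is omitted when $A=[K]$. Let $H_A$ consist of the rows of $H$ indexed by $A$. All estimates hold with probability tending to one, uniformly in $A$. Constants may depend on $\alpha$ and $s$.

Besides standard Gaussian concentration and singular-value bounds [18], the following facts are used.

- Let $\eta(b)\in(0,1]$ solve $\eta+bs\eta/(1+s\eta)=1$, and put $\Psi(\beta)=\frac12\int_0^\beta\ln(1+s\eta(b))\,db$. For deterministic sets with $|A|/n\to\beta$, one has $f_A(\mathbf s,\mathbf1)/n\to\Psi(\beta)$ and $\operatorname{tr}W_A(\mathbf s,\mathbf1)/n\to\eta(\beta)$, in mean and in probability [14].
- $\|H\|=O(1)$ and $\max_i|\|h_i\|-1|=o(1)$.
- The matrix with entries $(h_i^Th_k)^2$ differs from $I+\mathbf1\mathbf1^T/n$ by $o(1)$ in operator norm [19, Theorem 2.1].

Since $\eta$ is strictly decreasing, $\Psi$ is strictly concave. Also, $\frac12\ln(1+\kappa s)=\Psi(\alpha)/\alpha$, so $\eta(\alpha)<\kappa$.

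*Step 1: Concentration over all sets.* As functions of $H$ with the Frobenius norm, $W_A(\mathbf s,\mathbf1)$ is $\sqrt s$-Lipschitz and $f_A(\mathbf s,\mathbf1)$ is $\sqrt{sn}$-Lipschitz. Both claims follow by differentiation from $\|H_AW_A\|\le1/(2\sqrt s)$.

By symmetry, $\mathbb Ed_A(\mathbf s)=\bar d_A\mathbf1$ for a scalar $\bar d_A\ge0$. Each coordinate has variance at most $s/n$, by the Gaussian Poincaré inequality. Gaussian concentration and a union bound over the $2^K$ sets give

$$\|d_A(\mathbf s)-\bar d_A\mathbf1\|=O(1),\qquad f_A(\mathbf s,\mathbf1)=n\Psi(|A|/n)+o(n).\tag{11}$$

Since $sHW(\mathbf s,\mathbf1)H^T=I-(I+sHH^T)^{-1}$, the same argument shows that $\nabla_pf(\mathbf s,\mathbf1)$ is within Euclidean distance $O(1)$ of a constant vector.

*Step 2: Dependence on the noise.* For $G\succeq0$, the determinant $|I+Q^{-1}G|$ is a polynomial in the $1/q_j$ whose coefficients are principal minors of $G$. Hence $f_A$ is convex in $(\ln q_j)_j$. Its tangent at $q=\mathbf1$ gives

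$$2f_A(p,q)\ge2f_A(p,\mathbf1)-\sum_jd_A(p)_j\ln q_j.$$

Put $\ell_j=\max\{\ln q_j,-2\}$ and

$$E(q)=-\sum_j\ell_j=\sum_j(q_j-1-\ell_j).$$

Every term in the last sum is nonnegative, and it is at least $\epsilon^2/2$ if $q_j\le1-\epsilon$. Also, $\ell_j^2\le4+q_j$, so $\|\ell\|^2\le5n$. The resolvent identity gives $\|d_A(p)-d_A(\mathbf s)\|\le\|H\|^2\|p-\mathbf s\|$. Since $d_A(p)\ge0$, one may replace $\ln q_j$ by $\ell_j$ in the tangent bound. With (11), this yields

$$2f_A(p,q)\ge2f_A(p,\mathbf1)+\bar d_AE(q)-O(\sqrt n)\big(1+\|p-\mathbf s\|\big).\tag{12}$$

*Step 3: The optimal powers.* Almost surely every entry of $H$ is nonzero. Then $f$ tends to infinity as any $q_j\to0$, uniformly over allocations that use the full power. So (3) has a saddle point. From now on, $p$ denotes its power vector, and $W_*$ denotes $W$ at that point. Thus $\sum_ip_i=sK$ and $g(p)=C_D$.

Let $\nu=\max_ih_i^TW_*h_i$. The optimality conditions give $h_i^TW_*h_i=\nu$ whenever $p_i>0$. Since $p_ih_i^TW_*h_i\le1$, it follows that $p_i\le1/\nu$. Moreover,

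$$\sum_ih_i^TW_*^{-1}h_i\le\|H\|^2\operatorname{tr}W_*^{-1}=O(n).$$

Some term of this sum is therefore $O(1)$, and the Cauchy–Schwarz inequality bounds $\nu$ away from zero. Hence $\max_ip_i=O(1)$.

On the segment from $\mathbf s$ to $p$, the matrices $W(\cdot,\mathbf1)$ are consequently bounded below. The third fact above gives

$$\Big\|\sum_i(p_i-s)h_ih_i^T\Big\|_F^2\ge\frac12\|p-\mathbf s\|^2.$$

Taylor's theorem, Step 1 and $\sum_i(p_i-s)=0$ now give a constant $c>0$ with

$$f(p,\mathbf1)\le f(\mathbf s,\mathbf1)+O(1)\|p-\mathbf s\|-c\|p-\mathbf s\|^2.$$

In the other direction, (12) at $\mathbf s$ gives

$$f(p,\mathbf1)\ge C_D\ge g(\mathbf s)\ge f(\mathbf s,\mathbf1)-O(\sqrt n).$$

Therefore $\|p-\mathbf s\|=O(n^{1/4})$ and $C_D=n\Psi(\alpha)+o(n)$. This proves the first limit in the theorem.

The partial derivatives of $f_A(\cdot,\mathbf1)$ are bounded, and $\|p-\mathbf s\|_1=o(n)$. So (11) and (12) imply

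$$g_A(p)\ge n\Psi(|A|/n)-o(n).\tag{13}$$

If $|A|\ge K/2$, then $\bar d_A$ is bounded away from zero. By (12), the minimizing noise for such a set has $E(q)=o(n)$.

*Step 4: Small sets.* For every $\kappa_1\in(0,2/\pi)$, there is $\delta>0$ such that

$$g_A(p)\ge\frac12\sum_{i\in A}\ln(1+\kappa_1p_i)\qquad\text{for }|A|\le\delta n.\tag{14}$$

This follows from the net argument for Euclidean sections of $\ell_1$ [20]. For a fixed unit vector $u$, the quantity $\|H^Tu\|_1/\sqrt n$ is within $\epsilon$ of $\sqrt{2/\pi}$, except with probability $2e^{-n\epsilon^2/2}$. Take an $\epsilon$-net of the unit sphere on each support of size $\lfloor\delta n\rfloor$. Together these nets have $\exp(O(\delta n\ln(1/(\epsilon\delta))))$ points. Choosing first $\epsilon$ and then $\delta$ small gives $\|H^Tu\|_1^2\ge\kappa_1n\|u\|^2$ for every $u$ with at most $\delta n$ nonzero entries. For these $u$ and every noise,

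$$u^THQ^{-1}H^Tu\ge\|H^Tu\|_1^2/n\ge\kappa_1\|u\|^2.$$

Thus $H_AQ^{-1}H_A^T\succeq\kappa_1I$, which proves (14).

*Step 5: Sets with small complement.* For every $\kappa_2>\eta(\alpha)$, there is $\delta>0$ such that

$$C_D-g_A(p)\le\frac12\sum_{i\notin A}\ln(1+\kappa_2p_i)\qquad\text{for }|A^c|\le\delta n.\tag{15}$$

For a set $B$ of users and a set $T$ of antennas, each of size at most $2\delta n$, define

$$\Omega=\sum_{j\notin T}e_je_j^T+s\sum_{k\notin B}h_kh_k^T.$$

There are $\exp(O(\delta n\ln(1/\delta)))$ such pairs. For small $\delta$, the submatrix of $H$ with rows in $B^c$ and columns in $T$ has least singular value at least $\sqrt\alpha/2$. The failure probability is exponentially small, with an exponent independent of $\delta$, so this holds for all pairs simultaneously.

A unit vector either has norm bounded away from zero outside $T$, or is close to a unit vector supported on $T$. In the latter case, the singular-value bound and $\|H\|=O(1)$ bound its image under $H_{B^c}$ from below. Hence $\Omega\succeq c_0I$, with $c_0>0$ independent of small $\delta$.

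The matrix $\Omega$ differs from $W(\mathbf s,\mathbf1)^{-1}$ by rank at most $4\delta n$. Therefore

$$\operatorname{tr}\Omega^{-1}/n\le\eta(\alpha)+4\delta/c_0+o(1).$$

For $i\in B$, the vector $h_i$ is independent of $\Omega$. Given any $\Omega\succeq c_0I$, Bernstein's inequality bounds $h_i^T\Omega^{-1}h_i$ by $\operatorname{tr}\Omega^{-1}/n+\epsilon$, except with probability $e^{-c_1\epsilon^2n}$. For fixed small $\epsilon$ and sufficiently small $\delta$, a union bound gives

$$h_i^T\Omega^{-1}h_i\le\eta(\alpha)+2\epsilon\qquad\text{for all }B,T\text{ and }i\in B.$$

Now let $|A^c|\le\delta n$, and let $q$ minimize $f_A(p,\cdot)$. Take

$$B=A^c\cup\{k:p_k<(1-\epsilon)s\},\qquad T=\{j:q_j<1-\epsilon\}.$$

By Step 3, both sets have size at most $2\delta n$. Since $W_A(p,q)^{-1}\succeq(1-\epsilon)\Omega$, a small enough $\epsilon$ ensures $h_i^TW_A(p,q)h_i\le\kappa_2$ for all $i\notin A$. Hadamard's inequality gives

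$$C_D\le f(p,q)\le g_A(p)+\frac12\sum_{i\notin A}\ln\big(1+p_ih_i^TW_A(p,q)h_i\big),$$

which proves (15).

*Step 6: Choice of rates.* Suppose $\kappa<2/\pi$. Choose $\kappa_n$ so that the rates $R_i=\frac12\ln(1+\kappa_np_i)$ sum to exactly $C_D$. By Step 3, $\kappa_n\to\kappa$. Fix

$$\eta(\alpha)<\kappa_2<\kappa<\kappa_1<2/\pi,$$

and a $\delta$ that serves both (14) and (15). The constraint $R(A)\le g_A(p)$ follows from (14) when $|A|\le\delta n$, and from (15) when $|A^c|\le\delta n$. For all other sets, $R(A)=|A|\Psi(\alpha)/\alpha+o(n)$, and the constraint follows from (13) and the strict concavity of $\Psi$. By Lemma 1, $C_U=C_D$.

Suppose instead that $\kappa\ge2/\pi$. For any $\kappa_1\in(0,2/\pi)$, the rates $\frac12\ln(1+\kappa_1p_i)$ are achievable, by (14) for small sets and (13) for the rest. Conversely, (9) holds uniformly in $i$. The single-user constraints and Jensen's inequality therefore give $C_U/K\le\frac12\ln(1+2s/\pi)+o(1)$. $\square$

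## APPENDIX B
## PROOF OF LEMMA 2

Choose nonnegative integers $m_i$ with sum $M$ and $|m_i-M\mu_i|\le1$. The base station has two types of antenna.

- For each user $i$, there are $m_i$ private antennas, which only that user reaches. Their gain is one.
- There is one shared antenna for each pair $e$, and one for the set $e=V$. It is reached by the users in $e$, with gain $2^{\lceil Mt_e/\ln4\rceil}$. Here $t_e=2\omega_e$ for pairs and $t_V=\delta$.

Each user has a separate input coordinate for each antenna it reaches. There are at most $N^2$ shared antennas. The noise variances satisfy $\sum_jq_j=1$. Put

$$\Phi(A)=m(A)\ln m(A)+M\sum_{e\cap A\ne\emptyset}t_e,\qquad \Phi^*=\min_y\sum_Ay_A\Phi(A).$$

For a lower bound, send independent signals on all coordinates. Give each private coordinate power $(1-1/M)P/M$, and each shared coordinate power one. This is feasible because $P/M\ge N^3$. Concavity of the logarithm and $q_j\le1$ give

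$$2g_A\ge m(A)\ln\frac{(1-1/M)P}{M}+\Phi(A).$$

By (7), $2C_U\ge M\ln(P/M)+\Phi^*-2$.

For an upper bound, fix any $\Sigma$, and let $p_j$ be the power sent to private antenna $j$. Given $A$, spread a fraction $1/M$ of the noise evenly over all antennas. Spread the remainder evenly over the private antennas of $A$, or arbitrarily if there are none. Hadamard's inequality and $1+p_j/q_j\le(1+p_j)/q_j$ give

$$2g_A(\Sigma)\le\sum_{j\text{ private to }A}\ln(1+p_j)+\Phi(A)+O(N^2\ln M).$$

Sum this against a fractional partition attaining $\Phi^*$. Since $\sum_Ay_A\le N$ and $\sum_j\ln(1+p_j)\le M\ln(P/M)+1$, the two bounds combine to give

$$2C_U=M\ln(P/M)+\Phi^*+O(N^3\ln M).$$

It remains to evaluate $\Phi^*$. Write $\deg(i)=\sum_{e\ni i}\omega_e$, the sum being over pairs. Then

$$\sum_{e\cap A\ne\emptyset}t_e=\delta+\operatorname{cut}(A)+\sum_{i\in A}\deg(i).$$

Also, $x\ln x+\delta=x\psi(x/\delta)+x(1+\ln\delta)$. Replacing $m(A)/M$ by $\mu(A)$ changes $x\ln x$ by $O(N\ln M/M)$. Summing over a fractional partition gives

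$$\Phi^*/M=\ln M+1+\ln\delta+2\sum_e\omega_e+J+O(N^2\ln M/M),$$

which proves the lemma. $\square$

## APPENDIX C
## PROOF OF THEOREM 5

The starting point is the following result [21]. For some $\epsilon_0\in(0,1)$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves at least a fraction $\epsilon_0$ of the edges monochromatic. Call the latter graphs *far from colorable*. The idea of permuting colors to cover all local configurations comes from [21], [22].

*Step 1: A base system.* Let the graph be $(V,E)$, with $|V|=N$. Let $k\ge4$ be an integer depending only on $\epsilon_0$, chosen below.

A *label* is an element of $V\times\{1,2,3\}$. A *configuration* $u$ is an edge $vw$ together with colors $a\ne b$ for its two ends. Associate with $u$ a probability distribution $\pi_u$ on sets of labels. It gives mass $1/k$ to each of $\{(v,a)\}$ and $\{(w,b)\}$. It gives mass $(1-2/k)/N$ to each triple $\{v'\}\times\{1,2,3\}$.

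For a positive function $\lambda$ on labels, put

$$\lambda(j)=\sum_{l\in j}\lambda_l,\qquad|\lambda|=\frac1N\sum_l\lambda_l,\qquad\sigma_u(\lambda)=\sum_j\frac{\pi_u(j)}{\lambda(j)}.$$

For an integer $t\ge1$, form the product system. Labels and configurations are $t$-tuples, the sets $j$ are Cartesian products, $\pi_u$ is the product distribution, and $|\lambda|=N^{-t}\sum_l\lambda_l$.

Let $\rho=1-\epsilon_0/2$. The key claim is that, for a graph far from colorable and a uniformly random $u$,

$$\mathbb E_u\,\sigma_u(\lambda)^{-k}\le(\rho/6)^t\,|\lambda|^k.\tag{16}$$

*Step 2: The case $t=1$.* By homogeneity, assume $|\lambda|=1$. Put $\Lambda_v=\sum_a\lambda_{v,a}$ and

$$z=\mathbb E_v\Lambda_v^{-1}-1=\mathbb E_v\frac{(\Lambda_v-1)^2}{\Lambda_v}.$$

The Cauchy–Schwarz inequality gives $\mathbb E_v|\Lambda_v-1|\le\sqrt z$. Now

$$\sigma_u=\Big(1-\frac2k\Big)(1+z)+\frac1{k\lambda_{v,a}}+\frac1{k\lambda_{w,b}}.$$

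The weighted arithmetic–geometric mean inequality gives one lower bound on $\sigma_u$, and its first term gives another. Since $(1-2/k)^{-k}\le16$, they imply

$$\sigma_u^{-k}\le(1+z)^{2-k}\min\{\lambda_{v,a}\lambda_{w,b},\,16\}.\tag{17}$$

Choose $\xi>0$ with $(1+\xi)^2(1-\epsilon_0)+192\xi\le\rho$. Then choose $k$ with $16(1+\xi^4)^{2-k}\le\rho/6$. If $z\ge\xi^4$, (16) follows at once from (17).

If $z<\xi^4$, at most a fraction $\xi$ of the vertices have $\Lambda_v>1+\xi$. By regularity, at most a fraction $2\xi$ of the edges touch them. Color the vertices independently, giving $v$ color $a$ with probability $\lambda_{v,a}/\Lambda_v$. On every other edge,

$$\sum_{a\ne b}\lambda_{v,a}\lambda_{w,b}\le(1+\xi)^2\Pr\{vw\text{ is properly colored}\}.$$

The average of these probabilities over all edges is at most $1-\epsilon_0$. Hence

$$6\,\mathbb E_u\sigma_u^{-k}\le(1+\xi)^2(1-\epsilon_0)+192\xi\le\rho.$$

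*Step 3: Induction on $t$.* The weighted harmonic mean satisfies

$$\operatorname{HM}(x)=\Big(\sum_j\frac{\pi(j)}{x_j}\Big)^{-1}=\min_{\sum_jc_j=1}\ \sum_j\frac{c_j^2x_j}{\pi(j)}.$$

For positive functions $x_j$, choose the $c_j$ that are optimal for the numbers $\|x_j\|_k$. The triangle inequality then gives $\|\operatorname{HM}(x_j)\|_k\le\operatorname{HM}(\|x_j\|_k)$.

Write $u=(u_1,u')$. For a set $j$ of base labels, put $\lambda^j=\sum_{l\in j}\lambda(l,\cdot)$. Then $1/\sigma_u(\lambda)$ is the harmonic mean of the numbers $1/\sigma_{u'}(\lambda^j)$, with weights $\pi_{u_1}$. Put $\bar\lambda_l=|\lambda(l,\cdot)|$, so that $|\lambda^j|=\bar\lambda(j)$ and $|\bar\lambda|=|\lambda|$. The inequality above and the induction hypothesis give

$$\mathbb E_{u'}\sigma_{(u_1,u')}(\lambda)^{-k}\le(\rho/6)^{t-1}\sigma_{u_1}(\bar\lambda)^{-k}.$$

Averaging over $u_1$ and applying Step 2 proves (16).

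*Step 4: The channel.* There is one single-antenna user for each configuration, so $K=(6|E|)^t$. User $u$ reaches a private antenna $(u,j)$ with gain one, for each $j$ with $\pi_u(j)>0$. Every user also reaches one common antenna with gain $K$.

There is one diagonal matrix $Q_l$ for each label $l$. Its entry at the common antenna is one. Its entry at $(u,j)$ is $N^t/\pi_u(j)$ if $l\in j$, and zero otherwise. Set $P=6^t\lceil\ln K\rceil$. For fixed $t$, the construction has polynomial size.

The noises in $\mathcal Q$ are $N^{-t}\sum_l\lambda_lQ_l$, with $\lambda>0$ and $|\lambda|=1$. The matrix determinant lemma gives

$$2f_A=\sum_{u\in A}\ln(1+p_u\sigma_u)+\ln\Big(1+K^2\sum_{u\in A}\frac{p_u}{1+p_u\sigma_u}\Big).\tag{18}$$

Put $r=\rho^{-t/(k+1)}$. For large $N$, one has $rP\le K$.

*Step 5: Colorable graphs.* Fix a proper coloring, and permute its colors independently in each of the $t$ coordinates. Every user agrees with exactly one of the resulting $6^t$ product colorings, so these partition the users.

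For each block, let $\lambda$ tend to the indicator of the labels of its coloring. Then $\sigma_u\to1$ for every user in the block. By (7) and (18),

$$2C_U\le P+6^t\ln(1+K^2P)\le5P.$$

*Step 6: Graphs far from colorable.* Give each user power $P/K$. Fix any noise and any nonempty $A$, and put $x=|A|/K$.

Suppose $x\ge6^{-t}/r$. By (16), the average of $\sigma_u^{-k}$ over $A$ is at most $(\rho/6)^t/x\le r^{-k}$. The function $z\mapsto\ln(1+(P/K)z^{-1/k})$ is convex and decreasing. So (18) and Jensen's inequality give

$$2f_A\ge|A|\ln(1+rP/K)\ge xrP/2.$$

Suppose $x<6^{-t}/r$. One user and the common antenna alone give

$$2f_A\ge\ln(1+KP)\ge\lceil\ln K\rceil=6^{-t}P\ge xrP.$$

Thus equal rates $rP/(4K)$ are achievable, and $2C_U\ge rP/2$.

The capacities in Steps 5 and 6 differ by a factor of at least $r/10$. This exceeds $c^2$ for a sufficiently large constant $t$, which proves the theorem. $\square$
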